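\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PAR}{\mathrm{PAR}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Nt}{\mathcal{N}_t}

\title{Optimality of the parity decoder in feed-forward networks of tree architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A network of tree architecture combines the signs of $K$ perceptrons by a Boolean decoder function. It is proved that parity is the best decoder for storing random mappings, for every finite $K\ge2$. The inputs are Gaussian, the outputs are unbiased, and the hidden units have no thresholds. For spherical couplings, every decoder other than parity and its negative has a strictly smaller storage capacity, in both the upper and the lower limit. Up to subextensive terms, parity also has the lowest free energy at every temperature and for every prior on the couplings, and the lowest training error for spherical or binary couplings. No assumption on replica symmetry or its breaking is made.
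\end{abstract}

\vspace{0.5cm}

The number of random patterns that a multilayer network can store depends on how the activities of its hidden units are turned into an output. For $K$ hidden units there are $2^{2^K}$ such decoder functions, and they include everything that further layers of Boolean gates could compute. Each decoder prescribes a different division of labour among the hidden units. Statistical mechanics has mostly treated them one at a time, notably the parity (PAR) \cite{BHK}, committee \cite{BHS,EKTVZ,MoZe} and AND machines \cite{GG}. Here we ask which decoder is the best one.

A rule found by Engel \cite{Engel} suggests the answer. Within replica symmetry, learning near saturation moves each illegal internal representation to the nearest decision boundary of the decoder. The inverse capacity is the mean squared length of this move \cite{MEK}. For parity the nearest sign change always suffices, so no decoder could do better. Replica symmetry is however badly broken in these machines. For $K=3$, one step of breaking lowers the predicted parity capacity from $10.37$ to about $5$, and the rule itself is then violated by the committee machine \cite{MEK,ME}. The one-step calculation \cite{BHK} indicates that parity attains the counting bound of Mitchison and Durbin \cite{MD} to leading order as $K\to\infty$, but this does not rank the decoders at any finite $K$. Rigorous results include upper bounds for committee machines \cite{Stojnic} and variational formulas for single-layer perceptrons \cite{OpenAI,ChenMourrat}. In this letter we prove that parity is, up to sign, the unique optimum for every $K$. We compare the machines directly, without computing their capacities.

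The network has $K\ge2$ hidden units, each with its own $n=N/K$ inputs. Its couplings are unit vectors $J=(J_1,\dots,J_K)$ with $J_k\in\mathbb{R}^n$. The $p$ patterns consist of independent standard Gaussian inputs $\xi_k^\mu\in\mathbb{R}^n$ and independent unbiased outputs $\sigma^\mu=\pm1$. The fields and the internal representations are
\begin{equation}
h_k^\mu=J_k\cdot\xi_k^\mu,\qquad \tau_k^\mu=\sgn h_k^\mu .
\end{equation}
A decoder is any function $F:\{\pm1\}^K\to\{\pm1\}$, and $\PAR(\tau)=\prod_k\tau_k$. Pattern $\mu$ is correct if none of its fields vanishes and $F(\tau^\mu)=\sigma^\mu$. Let $\err_F(J)$ be the number of patterns that are not correct, and let $P_F(n,p)$ be the probability that $\err_F(J)=0$ for some $J$. With $K$ fixed and $n\to\infty$, the lower and upper storage capacities are
\begin{equation}
\begin{split}
\underline\alpha_c(F)&=\sup\{\alpha:\ \lim P_F(n,\lfloor\alpha N\rfloor)=1\},\\
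\overline\alpha_c(F)&=\sup\{\alpha:\ \limsup P_F(n,\lfloor\alpha N\rfloor)>0\}.
\end{split}
\end{equation}
We do not need to know whether they coincide.

\begin{theorem}\label{capacity}
For every $K\ge2$ there is $\delta_K>0$ such that every decoder $F\ne\pm\PAR$ satisfies
\begin{equation}
\underline\alpha_c(F)\le\underline\alpha_c(\PAR)-\delta_K,\qquad
\overline\alpha_c(F)\le\overline\alpha_c(\PAR)-\delta_K .
\end{equation}
\end{theorem}

Parity remains optimal away from saturation. A prior is any probability measure $\nu$ on the product of the $K$ unit spheres, chosen independently of the patterns. It may describe spherical, binary, sparse or shared couplings. Put $Z_F=\int\nu(dJ)\,e^{-\beta\err_F(J)}$.

\begin{theorem}\label{free}
Fix $K$ and $0\le\beta<\infty$. As $p\to\infty$, uniformly in $n$, $\nu$ and $F$,
\begin{equation}\label{freeineq}
\E\ln Z_F\le\E\ln Z_{\PAR}+o(p).
\end{equation}
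For spherical couplings, or for binary couplings $J_k\in\{\pm n^{-1/2}\}^n$, and $p=\lfloor\alpha N\rfloor$ with $\alpha>0$ fixed, one has in probability
\begin{equation}\label{errineq}
\min_J\err_{\PAR}(J)\le\min_F\min_J\err_F(J)+o(N).
\end{equation}
\end{theorem}

Inequality (\ref{errineq}) can be read as a statement about correlations. For $J$ without vanishing fields, let $Q_J$ be the empirical distribution of $(\sigma^\mu,\tau^\mu)$, and let $c_K(J)=p^{-1}\sum_\mu\sigma^\mu\tau_1^\mu\cdots\tau_K^\mu$. Choosing the best $F$ for each $J$ gives
\begin{equation}
\max_J\sum_\tau\big|Q_J(+1,\tau)-Q_J(-1,\tau)\big|=\max_Jc_K(J)+o(1).
\end{equation}
Thus the largest possible separation of the two classes in the hidden layer is achieved by the highest correlation alone.

\medskip
The proofs rest on an order relation between the Boltzmann weights of a single pattern. It extends the elementary fact that parity is the Boolean function most sensitive to noise \cite{ODonnell} to any number of steps of replica symmetry breaking.

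We regard a weight $v(\sigma,h)>0$ as a function of the signs $s=(s_0,\dots,s_K)=(\sigma,\tau)$ and of the moduli $r=(|h_1|,\dots,|h_K|)$. For $T\subset\{0,\dots,K\}$ let $f_T$ be the average of a function $f$ over the signs $s_k$ with $k\in T$. Let $\overline f$ be its average over all signs. The indicator of an illegal representation is
\[
W(s)=\tfrac12\big(1-\sigma F(\tau)\big),\qquad \overline W=\tfrac12 .
\]
We write $v\prec v^*$ if $v^*=a(r)+b(r)\,s_0s_1\cdots s_K$ with $0\le b<a$, and for every $r$
\begin{equation}\label{order}
2\,\overline{Wv}\le a-b,\qquad 2\,\overline{W_Tv}\le a\quad\text{for all }T\ne\emptyset .
\end{equation}

Let $W^*$ be the indicator that belongs to $\PAR$. For every $f(\tau,r)\ge0$ that does not depend on $\sigma$ we have
\begin{equation}\label{start}
e^{-\beta W}+f\ \prec\ e^{-\beta W^*}+\overline f .
\end{equation}
Indeed, $W_T$ has mean $1/2$ with respect to $\sigma$, so $f$ adds $\overline f$ to both sides of (\ref{order}). For $f=0$ the first condition is an equality. The second follows from $\overline{W_TW}=\overline{W_T^2}\ge1/4$.

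\begin{lemma}\label{key}
The relation $v\prec v^*$ is preserved if both functions are convolved in one field $h_k$ with the same centred Gaussian. It is also preserved if both are raised to the same power $\zeta\in(0,1)$.
\end{lemma}

\begin{proof}
Add noise of variance $u>0$ to $h_k$. The law of the new modulus $r_k'$ does not depend on $s$. Given $r_k'$, the sign $s_k$ is kept with probability $\rho=\tanh(r_kr_k'/u)\ge0$ and is otherwise drawn afresh. So $v$ becomes the average over $r_k'$ of $\rho v+(1-\rho)v_{\{k\}}$, while $a$ and $b$ become the averages of $a$ and $\rho b$. Now
\[
2\,\overline{W_T\,v_{\{k\}}}=2\,\overline{W_{T\cup\{k\}}\,v}\le a
\]
for every $T$, including $T=\emptyset$. Since $\rho(a-b)+(1-\rho)a=a-\rho b$, both conditions (\ref{order}) persist.

For the power fix $r$ and put $v_\pm=a\pm b$. Jensen's inequality gives $2\,\overline{Wv^\zeta}\le v_-^\zeta$, which is the first condition. For the second let $w=W_T$ with $T\ne\emptyset$. Put $d=\zeta/(1-\zeta)$ and $y=w+tW$, with $t\ge0$ to be chosen. Points with $w=0$ have $W=0$ and may be omitted. H\"older's inequality gives
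\begin{equation}\label{holder}
\overline{wv^\zeta}\le\big(\,\overline{yv}\,\big)^\zeta\,\Big(\,\overline{w\,(w/y)^d}\,\Big)^{1-\zeta}.
\end{equation}
By (\ref{order}), $\overline{yv}\le\frac14\big(v_++(1+2t)v_-\big)$. Given the signs outside $T$, one has $W=1$ with probability $w$. Therefore
\[
\overline{w\,(w/y)^d}=\tfrac12-\overline{g(w)},\qquad g(w)=w^2\big[1-(1+t/w)^{-d}\big].
\]
The function $g$ is convex. To see this, write $(1+t/w)^{-d}$ as the mean of $e^{-tz/w}$ over a Gamma variable $z$ of shape $d$, and note that
\[
\frac{\partial^2}{\partial w^2}\,w^2\big(1-e^{-tz/w}\big)=2-(2+2x+x^2)e^{-x}\ge0,\qquad x=tz/w .
\]
As $\overline w=1/2$, it follows that $\frac12-\overline{g(w)}\le\frac12-g(\frac12)=\frac14\big(1+(1+2t)^{-d}\big)$. With the choice $1+2t=(v_+/v_-)^{1-\zeta}$, inequality (\ref{holder}) becomes $\overline{wv^\zeta}\le\frac14(v_+^\zeta+v_-^\zeta)$. This is the second condition.
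\end{proof}

The Parisi recursion consists of exactly these two operations. To apply the lemma to the network itself we use Panchenko's description of overlap arrays \cite{PanBook,PanMulti}. Write $Z[v]=\int\nu(dJ)\prod_\mu v(\sigma^\mu,h^\mu)$.

\begin{lemma}\label{compare}
Let $v\prec v^*$. Suppose that both functions lie between two positive constants and are continuous at almost every $h$. Then $\E\ln Z[v]\le\E\ln Z[v^*]+o(p)$, uniformly in $n$ and $\nu$.
\end{lemma}

\begin{proof}
Let $R^k_{ij}=J_k^i\cdot J_k^j$ be the overlaps of replicas $J^1,J^2,\dots$. For $u\in[0,1]^K$ put $R^{(u)}=K^{-1}\sum_ku_kR^k$. Take a dense sequence $u^1,u^2,\dots$ in $[0,1]^K$. For $i,d\ge1$ let $H_{i,d}(J)$ be independent centred Gaussian fields with covariance $(R^{(u^i)})^d$. We add to the exponent of the Boltzmann weight the perturbation
\[
p^{1/3}\sum_{i,d}2^{-i-d}x_{i,d}H_{i,d}(J),
\]
with independent $x_{i,d}$ uniform in $[1,2]$. This changes $\E\ln Z$ by $O(p^{2/3})$.

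Now replace $v$ by $v^*$ one pattern at a time. Each step lowers $\E\ln Z$ by the $x$-average of
\[
\Delta=\E\ln\langle v\rangle-\E\ln\langle v^*\rangle .
\]
Here $\langle\cdot\rangle$ is the perturbed Gibbs average for the other $p-1$ patterns. It suffices to exclude a sequence of such systems, with $p\to\infty$ and arbitrary $n$ and $\nu$, along which the $x$-average of $\Delta$ exceeds some $\epsilon>0$.

The Ghirlanda--Guerra identities state that
\begin{equation}\label{GG}
l\,\E\big\langle f\,(R^{(u)}_{1,l+1})^d\big\rangle
=\E\langle f\rangle\,\E\big\langle(R^{(u)}_{12})^d\big\rangle+\sum_{j=2}^l\E\big\langle f\,(R^{(u)}_{1j})^d\big\rangle
\end{equation}
for bounded functions $f$ of the overlaps of $l$ replicas. For $u=u^i$ they hold up to an error whose $x$-average tends to zero. We recall the argument of \cite[Theorem 3.2]{PanBook}, to show that $n$ and $\nu$ play no role. The function $\varphi=\ln Z$ is convex in $x_{i,d}\in[0,3]$, and $\varphi'=\langle H\rangle$ with $H=p^{1/3}2^{-i-d}H_{i,d}$. Gaussian integration by parts gives $\E\varphi'=O(p^{2/3})$. Bounded differences and Gaussian concentration give $\E|\varphi-\E\varphi|=O(p^{1/2})$. Integrating $\varphi''$, and comparing $\varphi'$ with difference quotients of step $p^{-1/12}$, one finds
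\[
\int_1^2\E\big\langle|H-\E\langle H\rangle|\big\rangle\,dx_{i,d}=O(p^{7/12}).
\]
Integration by parts in $\E\langle fH(J^1)\rangle-\E\langle f\rangle\E\langle H\rangle$ then yields (\ref{GG}) with mean error $O(p^{-1/12})$.

Since $\Delta$ is bounded, we can choose $x$ along the sequence so that $\Delta>\epsilon/2$ and the errors in (\ref{GG}) tend to zero for all monomials $f$. Pass to a subsequence along which the overlap arrays converge in law. The limit satisfies (\ref{GG}), and two published results apply to it. First, each $R^k$ is a nondecreasing Lipschitz function, from $[0,1]$ to $[0,1]$, of $R=K^{-1}\sum_kR^k$ \cite[Theorems 3 and 4]{PanMulti}. Second, the off-diagonal part of $R$ is a limit in law of overlap arrays of finite Ruelle cascades \cite[Theorems 2.13--2.17]{PanBook}.

The quantity $\Delta$ is a continuous functional of the law of the overlaps. Indeed, the logarithm is a uniform limit of polynomials on the range of $v$, and the Gaussian average of $\prod_{j\le l}v(\sigma,h(J^j))$ is continuous in the overlaps because $v$ is continuous almost everywhere. The same holds for $v^*$. It remains to prove $\Delta\le0$ for a cascade.

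Let the cascade have parameters $0<\zeta_0<\dots<\zeta_l=1$ and overlaps $0\le q_{k,0}\le\dots\le q_{k,l}\le q_{k,l+1}=1$. Let $G_j$ convolve each $h_k$ with a Gaussian of variance $q_{k,j+1}-q_{k,j}$. By \cite[Theorem 2.9]{PanBook},
\begin{equation}
\E\ln\langle v\rangle=\frac1{\zeta_0}\,\E\ln U_0,\qquad U_l=G_lv,\qquad U_j=G_j\big(U_{j+1}^{\zeta_j/\zeta_{j+1}}\big).
\end{equation}
Here $U_0$ is evaluated at a uniform $\sigma$ and at independent centred Gaussian fields of variances $q_{k,0}$. A field of variance zero is given a random sign, so that $s$ is uniform given $r$. By Lemma \ref{key}, $U_0^\zeta\prec(U_0^*)^\zeta$ for all $\zeta\in(0,1)$. For $T=\{0,\dots,K\}$, condition (\ref{order}) reads $\overline{U_0^\zeta}\le\overline{(U_0^*)^\zeta}$. Letting $\zeta\to0$ gives $\overline{\ln U_0}\le\overline{\ln U_0^*}$, and hence $\Delta\le0$.
\end{proof}

Lemma \ref{compare} and (\ref{start}) prove (\ref{freeineq}).

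\medskip
To reach zero temperature we need three properties of a single perceptron. Let $p\le An$ with $A$ fixed. Let $X$ be the $p\times n$ input matrix of one unit, and let $X_B$ consist of its rows in $B$. Here $J$ is a single unit vector, $h=XJ$, and $\nu_0$ is the uniform measure on the sphere. We write ``whp'' for ``with probability tending to one''. For fixed $\gamma,\epsilon\in(0,1/5)$ the following hold whp.

\smallskip
(a) There are constants $C=C(A)$ and $c=c(\gamma)>0$, the latter also depending on $A$, such that $\|X\|\le C\sqrt n$ and, for all $B$ and $y$,
\[
|X_B^{\mathsf T}y|\ge c\sqrt n\,|y|\ \text{ if }|B|\le(1-\gamma)n,\qquad
|X_By|\ge c\sqrt n\,|y|\ \text{ if }|B|\ge(1+\gamma)n .
\]
The norm bound is standard. The other two concern matrices with $i\ge n$ rows and $j\le i-\gamma n$ columns. A $c$-net of the unit sphere in $\mathbb{R}^j$ has at most $(3/c)^j$ points. The image of each point is shorter than $(C+1)c\sqrt n$ with probability at most $(C'c)^i$. Summing over the net and over the $2^p$ sets $B$ gives $e^{O(n)}c^{\gamma n}$, which tends to zero for small $c$.

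\smallskip
(b) There are $\theta,\rho\in(0,1)$, depending on $\gamma$ and $A$, such that for every $J$ the set $B(J)=\{\mu:|h^\mu|\le2\theta\}$ has at most $(1+\gamma)n$ elements. Moreover, moving $J$ by at most $\rho$ changes all but $\gamma n$ of the fields by less than $\theta$. Both claims follow from (a) once $2\theta\sqrt A<c$ and $C\rho\le\theta\sqrt\gamma$.

\smallskip
(c) Let $m=\lfloor(1-\epsilon)n\rfloor$, $0<\eta\le1$ and $\bar\eta=2\eta/\sqrt{2\pi}$. For a set $M$ of patterns put $V_M=\{J:|h^\mu|<\eta\text{ for all }\mu\in M\}$. Uniformly in $M$,
\begin{equation}\label{volup}
\nu_0(V_M)\le e^{o(n)}\,\bar\eta^{\,\min(|M|,m)} .
\end{equation}
If $|M|=m$, $X_MJ=0$, $\rho\le1$ and $\eta\le c(\epsilon)\rho/4$, then also
\begin{equation}\label{vollow}
\nu_0\{J'\in V_M:|J'-J|\le\rho\}\ge e^{-o(n)}\,\bar\eta^{\,m}(\rho/10)^{n-m}.
\end{equation}
To prove this let $|M|=j\le m$, and let $z$ be the projection of a uniform $J'$ on the row space of $X_M$. The vector $X_MJ'$ has density
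\[
\frac{\Gamma(n/2)}{\pi^{j/2}\,\Gamma((n-j)/2)\,\sqrt{\det X_MX_M^{\mathsf T}}}\;(1-|z|^2)_+^{(n-j-2)/2}.
\]
The determinant is a product of independent $\chi^2$ variables with $n,\dots,n-j+1$ degrees of freedom. After division by its mean, all its moments of fixed positive or negative order are bounded. By Markov's inequality the prefactor is therefore $(2\pi)^{-j/2}e^{o(n)}$, simultaneously for all $M$. This gives (\ref{volup}). In (\ref{vollow}), property (a) gives $|z|\le\rho/4$ whenever $X_MJ'\in(-\eta,\eta)^m$, so the last factor of the density is at least $2^{-(n-m)}$. The direction of $J'-z$ is uniform in the kernel of $X_M$ and independent of $z$. It lies within $\rho/2$ of $J$ with probability at least $(\rho/5)^{n-m}$, and in that case $|J'-J|\le\rho$.

\medskip
We can now prove (\ref{errineq}). Consider one spherical perceptron $J$ with nonzero fields. Choose $M\subset B(J)$ as large as possible subject to $|M|\le(1-\gamma)n$, and put $\eta=c\rho/4$. By (a) there is $z$ with $|z|\le\rho/4$ and $\xi^\mu\cdot z=\eta\tau^\mu$ on $M$. The unit vector along $J+z$ is within $\rho/2$ of $J$, and on $M$ its fields have the signs $\tau^\mu$ and moduli at least $\eta/2$. By (a) and (b), all points in a cap of fixed radius around it reproduce the signs of $J$ up to $5\gamma n$ exceptions. Applying this to each unit of a minimizer of $\err_F$ gives, for the uniform prior,
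\[
\ln Z_F\ge-\beta\big(\min\err_F+5K\gamma n\big)-C_\gamma n ,
\]
with $C_\gamma$ independent of $\beta$. For binary couplings the same bound is trivial. On the other hand $\ln Z_{\PAR}\le-\beta\min\err_{\PAR}$, and both logarithms fluctuate by $O(\sqrt p)$. Using (\ref{freeineq}) with small $\gamma$ and then large $\beta$ proves (\ref{errineq}), and with it Theorem \ref{free}.

\medskip
The strict inequality of Theorem \ref{capacity} needs a further idea. In a solution for $F$, a unit can be pushed until about $n$ of its fields vanish. The patterns that stop it lie at the decision boundary of $F$. For parity this is no restriction, but for any other decoder it is an exponentially unlikely coincidence. We reward the coincidence by a weight of mean one. By (\ref{start}) parity matches the weighted volume without the reward, and it can do so only by having exponentially many approximate solutions. The construction is related in spirit to the counting of cells in \cite{MoZe}.

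Let $\Nt$ be the set of $J$ for which all but at most $tn$ patterns are either correct for $\PAR$ or have a field of modulus less than $t$.

\begin{lemma}\label{many}
Let $F\ne\pm\PAR$ and fix $A$. There are $\kappa,\rho_0>0$ with the following property. Suppose that $3n/2\le p\le An$ and that $P_F(n,p)$ stays bounded away from zero along a sequence $n\to\infty$. Then for every $t>0$, whp, there are an index $k$ and at least $e^{\kappa n/K}$ points of $\Nt$ whose $k$-th components are more than $\rho_0$ apart.
\end{lemma}

\begin{proof}
Only $\pm\PAR$ changes its value under every flip of a single unit. We may thus assume that flipping $\tau_1$ does not always change $F$. Let $\chi(\tau_2,\dots,\tau_K)$ be the indicator that it does, so that $\overline\chi<1$. Define
\begin{equation}
\omega=1+\tfrac15(\chi-\overline\chi),\qquad e^{5\kappa}=1+\tfrac15(1-\overline\chi).
\end{equation}
Then $\overline\omega=1$ and $4/5\le\omega\le6/5$, and $\omega=e^{5\kappa}$ where $\chi=1$.

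Choose $\gamma_0$ so that $\sum_{j\le6\gamma_0n}\binom pj\le e^{\kappa n/K}$ for large $n$ and all $p\le An$. Let $\theta_0,\rho_0$ be the constants of (b) for $\gamma_0$. They do not depend on $t$. Given $t$, choose in this order:
\begin{itemize}
\item $\beta\ge1$ with $\beta t\ge KA$;
\item $\gamma$ with $4K\gamma(\beta+1)\le\kappa/3$, together with its constants $\theta,\rho$ from (b);
\item $\epsilon\le\min(\gamma,\gamma_0)$ such that $m=\lfloor(1-\epsilon)n\rfloor$ satisfies $(10/\rho)^{K(n-m)}\binom p{n-1-m}\le e^{\kappa n/3}$ for large $n$;
\item $\eta\le\min(t,\theta_0,c(\epsilon)\rho/4)$, and finally a large constant $L$.
\end{itemize}
For arbitrary sets $M_1,\dots,M_K$ of \emph{marked} patterns let $V=V_{M_1}\times\dots\times V_{M_K}$, each factor being formed with the inputs of its own unit. With $\nu$ the uniform prior, define
\begin{equation}\label{Y}
Y=\sum_{M_1,\dots,M_K}e^{-\frac Lp\sum_k(|M_k|-m)^2}\int_V\nu(dJ)
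\prod_{\mu\text{ unmarked}}e^{-\beta W(s^\mu)}\prod_{\mu\text{ in }M_1\text{ only}}\omega(\tau^\mu).
\end{equation}
Let $Y^*$ be the same expression with $W^*$ in place of $W$ and $1$ in place of $\omega$.

\emph{Comparison of $Y$ and $Y^*$.} Divide the patterns into $\ell$ nearly equal blocks, and pass from $Y$ to $Y^*$ one block at a time. Condition on the patterns outside the current block. Write $|M_k|=i_k+j_k$, where $j_k$ counts the marks inside the block. Dropping the terms $j_k^2$ from the exponent changes the logarithm by $O(p/\ell^2)$. For fixed $i=(i_1,\dots,i_K)$ the sum over the marks in the block then factorizes, and each of its patterns receives the weight
\[
e^{-\beta W}+\sum_{\emptyset\ne S\subset\{1,\dots,K\}}\omega^{(S)}\prod_{k\in S}e^{\lambda_k}\mathbf 1\{r_k<\eta\},\qquad\lambda_k=-\frac{2L}p(i_k-m).
\]
Here $\omega^{(S)}=\omega$ for $S=\{1\}$ and $\omega^{(S)}=1$ otherwise. By (\ref{start}) this weight is $\prec$ its counterpart in $Y^*$.

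For each $i$ the outside patterns define an unnormalized prior, so Lemma \ref{compare} applies. Its error is uniform in $\lambda\in[-2L,2L]^K$, because the logarithms of the weights are Lipschitz in $\lambda$. There are at most $(p+1)^K$ values of $i$, and the logarithm of each nonzero term has bounded differences. Hence the expected logarithm of the sum over $i$ is within $O(\sqrt{p\ln p})$ of the largest expected logarithm of a term. Summing over the blocks gives $\E\ln Y\le\E\ln Y^*+O(p/\ell)+o(p)$, and $\ell$ is arbitrary.

Removing one pattern from (\ref{Y}) changes it by a factor bounded above and below. Thus $\ln Y$ and $\ln Y^*$ also have bounded differences, and in probability
\begin{equation}\label{YY}
\ln Y\le\ln Y^*+o(n).
\end{equation}

\emph{Lower bound on $Y$.} Suppose that $F$ stores the patterns, with internal representations $\tau^\mu$. Almost surely any $n$ inputs of a unit are linearly independent. For $k\ge2$ the cone $\{x:\tau_k^\mu\xi_k^\mu\cdot x\ge0\text{ for all }\mu\}$ is nonzero and contains no line. It therefore has an extreme ray, spanned by a unit vector $J_k$ whose fields vanish on a set $B_k$ of $n-1$ patterns. Put $\omega^\mu=1$ on $B_2\cup\dots\cup B_K$ and $\omega^\mu=\omega(\tau^\mu)$ elsewhere. Let $\Pi$ be the set of patterns outside this union with $\chi(\tau^\mu)=1$.

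Call a set $B_1$ of $n-1$ patterns admissible if some unit vector $J_1$ has $h_1^\mu=0$ on $B_1$ and $\tau_1^\mu h_1^\mu\ge0$ on $\Pi$. If $|\Pi|\ge n$, an extreme ray again provides an admissible $B_1\subset\Pi$. If $|\Pi|=n-1-j$ with $j\ge0$, every $B_1\supset\Pi$ is admissible, and there are $\binom{p-n+1+j}j\ge(3/2)^j$ of them. Since $\frac32\cdot\frac45\ge e^{5\kappa}$, in both cases
\begin{equation}\label{vertices}
\sum_{B_1\text{ admissible}}\ \prod_{\mu\in B_1}\omega^\mu\ge e^{5\kappa(n-1)} .
\end{equation}

For each admissible $B_1$, with its vector $J_1$, choose sets $M_k\subset B_k$ of size $m$. In the corresponding term of (\ref{Y}) keep only the points $J'\in V$ with $|J_k'-J_k|\le\rho$ for all $k$. Call $\mu$ exceptional if, for some $k$, it lies in $B(J_k)\setminus M_k$ or its $k$-th field has moved by at least $\theta$. By (b) there are at most $4K\gamma n$ exceptional patterns.

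For any other $\mu$ and each $k$, either $\mu\in M_k$, or else $\mu\notin B_k$ and $J_k'$ gives the same sign as $J_k$. If such a pattern is unmarked, it is correct for $F$: the signs $\tau_2^\mu,\dots,\tau_K^\mu$ are kept, and $\tau_1^\mu$ is kept whenever it matters. So a non-exceptional pattern contributes the factor $\omega^\mu$ if it lies in $B_1$, and the factor $1$ otherwise. An exceptional pattern contributes at least $e^{-\beta}$. The integrand is thus at least $e^{-4K\gamma(\beta+1)n}\prod_{\mu\in B_1}\omega^\mu$.

A given $M_1$ arises from at most $\binom p{n-1-m}$ sets $B_1$. By (\ref{vollow}), (\ref{vertices}) and the choice of constants,
\[
Y\ge\bar\eta^{\,Km}e^{4\kappa n}
\]
with probability bounded away from zero. Since $\ln Y$ is concentrated, (\ref{YY}) shows that whp
\begin{equation}\label{Ylow}
Y^*\ge\bar\eta^{\,Km}e^{4\kappa n-o(n)} .
\end{equation}

\emph{Upper bound on $Y^*$.} Put $d_k=|M_k|-m$. By (\ref{volup}), the prefactor of a term times $\nu(V)$ is at most
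\[
e^{o(n)}\,\bar\eta^{\,Km}\prod_k\bar\eta^{\,-|d_k|}e^{-Ld_k^2/p}.
\]
For large $L$ the last product is always at most $e^{\kappa n}$, and it is at most $2^{-Kp}$ if some $|d_k|>\gamma_0n$. There are $2^{Kp}$ terms, so those with some $|d_k|>\gamma_0n$ contribute at most $\bar\eta^{\,Km}e^{o(n)}$. A point outside $\Nt$ has more than $tn$ unmarked errors, so its integrand is at most $e^{-\beta tn}\le2^{-Kp}$. Such points contribute at most $\bar\eta^{\,Km}e^{\kappa n+o(n)}$ in total.

There remain the terms for which all $|d_k|\le\gamma_0n$ and $V$ meets $\Nt$. Suppose that the conclusion of the lemma fails. Then for each $k$ the projection of $\Nt$ on the $k$-th sphere has a $\rho_0$-net of at most $e^{\kappa n/K}$ points. By (b), all but $\gamma_0n$ elements of $M_k$ lie in $B(J_k^0)$ for some net point $J_k^0$. Since $|M_k|\ge(1-2\gamma_0)n-1$ and $|B(J_k^0)|\le(1+\gamma_0)n$, the two sets differ in at most $6\gamma_0n$ elements. Hence at most $e^{2\kappa n}$ terms remain, and
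\[
Y^*\le\bar\eta^{\,Km}e^{3\kappa n+o(n)} .
\]
This contradicts (\ref{Ylow}).
\end{proof}

These many approximate solutions leave room for more patterns. The argument follows Talagrand's treatment of the binary perceptron \cite{Talagrand}.

\begin{lemma}\label{add}
For $c_0,\rho_0\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Given at least $e^{c_0n}$ points $J$ whose $k$-th components are more than $\rho_0$ apart, whp one of them is correct for $\PAR$ on $\lfloor\delta n\rfloor$ new independent patterns.
\end{lemma}

\begin{proof}
The antipode of each component $J_k$ is within $\rho_0/2$ of at most one other. Keeping half of the points, we may assume $|J_k\cdot J_k'|\le q=1-\rho_0^2/8$ for any two of them. Condition on the output of a new pattern and on its inputs to the other units. Each point then requires a definite sign of $J_k\cdot\xi_k$. By Slepian's inequality, $\ell$ distinct points all fail with probability at most
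\[
\Pr\Big(\sqrt q\,z_0+\sqrt{1-q}\,\max_{1\le i\le\ell}z_i\le0\Big)\le C_q\,\ell^{-a},
\]
where the $z_i$ are independent standard Gaussians and $a=a(q)>0$. The last bound follows by distinguishing whether the maximum exceeds $\sqrt{\ln\ell}$.

Let $y$ be the fraction of the points that survive the pattern. A random set of $\ell$ points contains no survivor with probability at least $1-\ell y$. Hence $\Pr\big(y\le1/(2\ell)\big)\le2C_q\ell^{-a}$ whenever at least $\ell$ points are present. Add the patterns one by one. As long as $e^{c_0n/3}$ points remain, the variable $\min(\ln(1/y),c_0n/3)$ has a uniformly exponential conditional tail, and so has bounded conditional mean and variance. By Chebyshev's inequality for martingales, the sum of $\lfloor\delta n\rfloor$ such variables is whp less than $c_0n/3$ if $\delta$ is small. On this event at least $\frac12e^{2c_0n/3}$ points survive.
\end{proof}

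It remains to turn an approximate solution into an exact one. This costs an arbitrarily small fraction of additional couplings.

\begin{lemma}\label{repair}
For every $A$ and $\gamma\in(0,1/5)$ there is $t>0$ with the following property. If $p\le An$ and $\Nt\ne\emptyset$ whp along a sequence $n\to\infty$, then $P_{\PAR}(n',p)\to1$ along this sequence for any $n'\ge(1+5\gamma)n$.
\end{lemma}

\begin{proof}
By absorbing $\sigma^\mu$ into $\xi_1^\mu$ we may set all outputs to $+1$. Let $D$ be the minimum over $J$ of the Euclidean distance from the array $(h_k^\mu)$ to the set of arrays for which all patterns are correct. It is a $1$-Lipschitz function of the Gaussian inputs.

There is a fixed set of $j=\min(p,\lfloor tn\rfloor)$ patterns such that, with probability at least $\frac12\binom pj^{-1}$, some $J$ makes every other pattern correct or gives it a field of modulus less than $t$. Such a $J$ can be chosen as a function of the other patterns. It is then correct on the fixed set with probability $2^{-j}$. Therefore
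\[
\Pr(D\le t\sqrt p)\ge2^{-j-1}\binom pj^{-1}.
\]
Gaussian concentration now gives $D<t'\sqrt n$ whp, where $t'\to0$ as $t\to0$. So there are $J$ and a correction $d$ with $|d|<t'\sqrt n$ such that the fields $h+d$ make all patterns correct.

Since $P_{\PAR}$ is nondecreasing in its first argument, take $n'=\lceil(1+5\gamma)n\rceil$. Fix one unit, and extend its input matrix by independent columns to a $p\times n'$ matrix $X'$. We show that some vector in $\mathbb{R}^{n'}$ produces the signs of $h+d$ in this unit. Otherwise Gordan's theorem of the alternative gives $y\ne0$ with $X'^{\mathsf T}y=0$ and $y_\mu(h^\mu+d^\mu)\ge0$ for all $\mu$.

By (b), the set $B=\{\mu:|h^\mu+d^\mu|<\theta\}$ has at most $(1+2\gamma)n$ elements if $t'$ is small. Put $S=\sum_{\mu\notin B}|y_\mu|$. As $y\cdot h=0$,
\begin{equation}\label{gordan}
\theta S\le y\cdot(h+d)=y\cdot d\le t'\sqrt n\,|y| .
\end{equation}
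We bound $|y|$ by a device familiar from sparse recovery \cite{CRT}. Enlarge $B$ to $B'$ by adding the $\lceil\gamma n\rceil$ indices outside $B$ with the largest $|y_\mu|$, or all of them if there are fewer. The part of $y$ outside $B'$ has norm at most $S/\sqrt{\gamma n}$. Since $|B'|\le(1-\gamma)n'$ and $X'^{\mathsf T}y=0$, property (a) for $X'$ gives $|y|\le(1+C/c)S/\sqrt{\gamma n}$. This contradicts (\ref{gordan}) once $(1+C/c)\,t'<\theta\sqrt\gamma$.
\end{proof}

Theorem \ref{capacity} now follows. Cover's count of dichotomies \cite{Cover} gives $P_F(n,p)\le2^{K-p}(ep/n)^{Kn}$ for $p\ge n$, so all capacities are below $A/K$ for some $A=A(K)$. Cover's theorem also gives $\underline\alpha_c(\PAR)\ge2/K$, by training one unit and leaving the others fixed. If the upper or lower capacity of $F$ is at most $3/(2K)$, the corresponding gap is therefore at least $1/(2K)$.

Otherwise take $\alpha$ strictly between $3/(2K)$ and that capacity, and let $p=\lfloor\alpha N\rfloor$. Lemma \ref{many} applies along a subsequence in the case of $\overline\alpha_c$, and along all $n$ in the case of $\underline\alpha_c$. By Lemma \ref{add}, for every $t>0$ the set $\Nt$ is whp nonempty for $p+\lfloor\delta n\rfloor$ patterns, with $\delta$ independent of $t$ and $\alpha$. By Lemma \ref{repair}, used with $A+1$, the corresponding capacity of $\PAR$ is at least $(\alpha+\delta/K)/(1+5\gamma)$ for every small $\gamma$. Let $\gamma\to0$ and let $\alpha$ increase to the capacity of $F$. Taking the smallest gap among the finitely many decoders completes the proof.

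\medskip
The decoder has been treated as prewired, but the result also covers a decoder that is learned together with the couplings, since for fixed $K$ there are only finitely many. Adding Boolean layers of any depth above the $K$ hidden units cannot raise the capacity beyond $\overline\alpha_c(\PAR)$. At loads above $\overline\alpha_c(\PAR)-\delta_K$, whp any such network that stores all the patterns computes parity or its negative in its upper layers. Thus the conclusion suggested by Engel's rule is exact, although the rule was derived within replica symmetry.

We close with the limits of the argument. It gives no useful estimate of $\delta_K$. The strict inequality uses continuous couplings and is not claimed for binary ones. The inputs are Gaussian, as in \cite{ME}, rather than binary as in \cite{Engel}. Some assumption on the outputs is necessary, since a constant decoder stores any number of equal outputs. Finally, the comparison uses that the field of each hidden unit can be reflected independently of the others. Thresholds and overlapping receptive fields destroy this symmetry, and we do not know whether parity remains the best decoder in their presence.

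\end{document}
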